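\documentclass[10pt,oneside]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}

\begin{document}

\title[The coefficient in Gozlan's condition]{The Exact Range of the Coefficient in Gozlan's Condition and Related Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu=e^{-V}\mathrm{d}x$ be a probability measure on $\R^m$ with $V\in C^2$, and let $a>0$. We prove that the Gozlan type condition $\liminf_{|x|\to\infty}\sum_i[a(\partial_iV)^2-\partial_i^2V]/(1+x_i^2)>0$ guarantees Talagrand's inequality if and only if $a<1$ or $m\le2$. The same dichotomy holds for the classical criteria based on $a|\nabla V|^2-\Delta V$ for the Poincar\'e inequality and for the Lyapunov condition. The planar case rests on a spectral estimate on simply connected domains whose constant has the optimal order $a^2$. In contrast, the Gozlan type condition gives Gaussian integrability for every $a$ in every dimension, and we find the sharp exponent.
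\end{abstract}

\maketitle

\section{Introduction}

This note asks how large the coefficient of the squared gradient may be in Gozlan's condition and in two related criteria. Throughout, $\mu(\mathrm{d}x)=e^{-V(x)}\mathrm{d}x$ is a probability measure on $\R^m$ with $V\in C^2(\R^m)$, and $\mathrm{L}=\Delta-\nabla V\cdot\nabla$. For $a>0$ put
\[ D_aV=a|\nabla V|^2-\Delta V,\qquad Q_aV=\sum_{i=1}^m\frac{a(\partial_iV)^2-\partial_i^2V}{1+x_i^2}. \]
Both expressions increase with $a$, so a lower bound on them becomes a weaker hypothesis as $a$ grows. All lower limits are taken as $|x|\to\infty$.

Such bounds are used to obtain the Poincar\'e inequality $\mathrm{Var}_\mu(f)\le C\int|\nabla f|^2\dd\mu$, its weighted version
\begin{equation}\label{eqWP}
 \mathrm{Var}_\mu(f)\le C\int\sum_{i=1}^m\frac{(\partial_if)^2}{1+x_i^2}\dd\mu,
\end{equation}
and the Lyapunov condition, which asks for a $C^2$ function $W\ge1$ and constants $b,c>0$ with
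\begin{equation}\label{eqLya}
 \mathrm{L}W\le(-c|x|^2+b)W.
\end{equation}
Talagrand's inequality $W_2H$ follows from (\ref{eqWP}) by Gozlan \cite{Gozlan}, and from (\ref{eqLya}) by Cattiaux-Guillin-Wu \cite{CGW}. In turn, $W_2H$ implies the Poincar\'e inequality, see Otto-Villani \cite{OV}.

Let us recall the coefficients that have been treated. The use of $D_{1/2}V$ is classical, see Villani \cite[Theorem A.1]{Villani}. For $a<1$, Bakry-Barthe-Cattiaux-Guillin \cite{BBCG} derived the Poincar\'e inequality from $\liminf D_aV>0$, and \cite{CGW} derived (\ref{eqLya}) from $\liminf|x|^{-2}D_aV>0$. Both arguments use
\begin{equation}\label{eqW}
 -\mathrm{L}W/W=(1-a)D_aV\qquad\text{for }W=e^{(1-a)V},
\end{equation}
which gives nothing once $a\ge1$. Gozlan \cite[Proposition 3.5]{Gozlan} obtained (\ref{eqWP}) from $\liminf Q_{1/10}V>m$. A variant in \cite[Section 4.3]{CGW} allows any $a<1$, but adds a first order term to $Q_aV$. Liu \cite[Proposition 1.8, Remark 1.9]{Liu} proved Gaussian integrability when $\liminf Q_aV\ge m$ and $a<1-\frac4{27}\frac{m-1}m$, and expected that $a$ cannot approach $1$ unless $m=1$.

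The exact range turns out to be the same for all three criteria, and it changes between dimensions two and three.

\begin{theorem}\label{thmMain}
Fix $m\ge1$ and $a>0$. Each of the following implications holds for all $\mu$ as above if and only if $a<1$ or $m\le2$.
\begin{enumerate}
\item[(i)] $\liminf Q_aV>0$ implies (\ref{eqWP}), and hence $W_2H$.
\item[(ii)] $\liminf D_aV>0$ implies the Poincar\'e inequality.
\item[(iii)] $\liminf|x|^{-2}D_aV>0$ implies the Lyapunov condition (\ref{eqLya}).
\end{enumerate}
\end{theorem}

\begin{remark}
The case $a<1$ of (ii) and (iii) is the known one recalled above. The endpoint $a=1$ of (ii) is quoted as a known fact in the preprint \cite[(17)]{Gozlan07}. It is valid precisely when $m\le2$.
\end{remark}

The main ingredient is a local estimate in the plane.

\begin{proposition}\label{propPlane}
There is an absolute constant $C_0$ with the following property. Let $\Omega\subset\R^2$ be a simply connected domain, let $a\ge1$, and let $V\in C^2(\Omega)$ satisfy $D_aV\ge\lambda$ for a constant $\lambda>0$. Then
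\begin{equation}\label{eqPlane}
 \lambda\int h^2e^{-V}\dd x\le C_0a^2\int|\nabla h|^2e^{-V}\dd x,\qquad h\in C^1_c(\Omega).
\end{equation}
For each $a\ge1$, the factor $C_0a^2$ cannot be replaced by a number less than $a^2/30$.
\end{proposition}

\begin{remark}
Simple connectivity cannot be dropped. Write $K_\nu$ for the modified Bessel functions, and take $V=-\log K_0(|x|)$ on $\R^2\setminus\{0\}$. Then $D_1V=1$ and $e^{-V}$ is integrable. Since $\int_0^1(rK_0(r))^{-1}\mathrm{d}r=\infty$, the constant $1$ is a limit of test functions whose energies tend to zero.
\end{remark}

The function $g=e^{-aV}$ satisfies $\Delta g=a(D_aV)g$, so the weight in (\ref{eqPlane}) is a small power of a subharmonic function. We handle it through a bound on the Green function of the Doob transform by $g$. This bound, Lemma \ref{lemGreen}, is a Schr\"odinger analogue of the planar $3G$ inequality of Bass-Burdzy \cite{BB}, see also Hansen \cite{Hansen}. We prove it directly by the length-area method.

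In higher dimensions no growth of $D_1V$ or $Q_1V$ is enough.

\begin{proposition}\label{propCounter}
Let $m\ge3$ and let $\Phi\ge0$ be any continuous function on $\R^m$. There is a probability measure $e^{-V}\mathrm{d}x$, with $V\in C^\infty$ and $D_1V\ge\Phi$ outside a compact set, which satisfies no Poincar\'e inequality. The same statement holds with $Q_1V$ in place of $D_1V$.
\end{proposition}

Gaussian integrability, on the other hand, puts no restriction on $a$.

\begin{proposition}\label{propGauss}
Let $m\ge1$ and $a,\kappa>0$, and put $\delta_*=\frac12\sqrt{\kappa/(am)}$. If $\liminf Q_aV\ge\kappa$, then $\liminf|x|^{-2}V\ge\delta_*$. In particular $\mu e^{\delta|x|^2}<\infty$ for all $\delta<\delta_*$. For each $m,a,\kappa$, some $\mu$ satisfying the hypothesis has $\mu e^{\delta_*|x|^2}=\infty$.
\end{proposition}

\begin{remark}
For $a=\frac{23}{27}$ and $\kappa=m$, the threshold obtained in \cite{Liu} is $\frac{2(\sqrt m-\sqrt{m-1})}{3\sqrt{3m}}$, which is of order $1/m$. The sharp one is $\frac12\sqrt{27/23}$ in every dimension.
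\end{remark}

Section \ref{secPlane} treats the plane, Section \ref{secMain} the dichotomy and the counterexamples, and Section \ref{secGauss} Gaussian integrability.

\section{Proof of Proposition \ref{propPlane}}\label{secPlane}

We begin with some reductions for (\ref{eqPlane}). Replacing $a$ by $2a$, we may assume that $p:=1/a\le\frac12$. By the Riemann mapping theorem, the support of $h$ lies in a smooth Jordan domain $U$ with compact closure in $\Omega$. Mollifications of $V$ converge in $C^2(\overline U)$, so we may assume $V\in C^\infty(\overline U)$. After a dilation, $\lambda=p$. Thus $g=e^{-aV}$ satisfies $\Delta g=qg$ with $q\ge1$, and we have to prove
\begin{equation}\label{eqGoal}
 \int_Uh^2g^p\le Cp^{-3}\int_U|\nabla h|^2g^p
\end{equation}
with an absolute constant $C$.

Let $G$ be the Dirichlet Green function of $-\Delta+q$ on $U$. It is symmetric, and by the maximum principle
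\[ 0<G(x,z)\le N(x-z):=\frac1{2\pi}K_0(|x-z|). \]
For $z\in U$ put
\[ G_z=G(\cdot,z),\qquad\tau_z=g/g(z),\qquad u_z=G_z/\tau_z. \]
Every Lipschitz function $f$ vanishing on $\partial U$ satisfies
\begin{equation}\label{eqRep}
 f(z)=\int_U(\nabla G_z\cdot\nabla f+qG_zf)=\int_U\tau_z^2\nabla u_z\cdot\nabla f.
\end{equation}
The second formula follows from the first, applied to $\tau_zf$, because $\Delta\tau_z=q\tau_z$ and
\[ \tau_z^2\nabla u_z\cdot\nabla f=\nabla G_z\cdot\nabla(\tau_zf)-\nabla\tau_z\cdot\nabla(G_zf). \]
Choosing $f=\min\{G_z,t\}$ and $f=\min\{u_z,t\}$, we get for all $t>0$
\begin{equation}\label{eqEnergy}
 \int_{\{G_z<t\}}|\nabla G_z|^2\le t,\qquad\int_{\{u_z<t\}}\tau_z^2|\nabla u_z|^2=t.
\end{equation}

\begin{lemma}\label{lemGreen}
For distinct $x,z\in U$,
\[ u_z(x)=G(x,z)\frac{g(z)}{g(x)}\le61\,(1+N(x-z)). \]
\end{lemma}

\begin{proof}
We may take $z=0$ and $g(0)=1$. Write $G=G_0$ and $u=u_0=G/g$, both extended by zero outside $U$. Put $t=u(x)$. It suffices to show that $t\ge4N(x)$ forces $t\le61$.

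{\bf Step 1}. Let $M(s)$ be the mean of $G$ on the circle $S_s$ of radius $s$ about $0$. The function $G+\frac1{2\pi}\log|\cdot|$ is subharmonic on $\R^2\setminus\{0\}$ and bounded near $0$, so it extends subharmonically to $\R^2$. Hence $M(s)+\frac1{2\pi}\log s$ is nondecreasing.

The function $M$ is continuous, $M(0+)=\infty$, and $M(|x|)\le N(x)\le t/4$. So there are $s_1<s_2\le|x|$ with $M(s_1)=t/2$, $M(s_2)=t/4$ and $t/4\le M\le t/2$ in between. The monotonicity gives
\begin{equation}\label{eqMany}
 \log(s_2/s_1)\ge\pi t/2.
\end{equation}

{\bf Step 2}. We claim that for $s_1<s<s_2$,
\begin{equation}\label{eqCircle}
 \int_{S_s\cap U}\left(|\nabla G|^2\mathbf 1_{G<t}+g^2|\nabla u|^2\mathbf 1_{u<t}\right)\mathrm{d}\ell\ge\Big(\frac{3t}{64}\Big)^2\frac1{2\pi s}.
\end{equation}

Suppose first that $|G-M(s)|\ge t/8$ somewhere on $S_s$. As $G=M(s)$ at some point of $S_s$, there is an arc along which $G$ changes by $t/8$ and stays in $[t/8,5t/8]$. By the Cauchy-Schwarz inequality, the first term contributes at least $(t/8)^2/(2\pi s)$.

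Otherwise $t/8<G<5t/8$ on all of $S_s$. Then $S_s\subset U$, and since $U$ is a Jordan domain, the enclosed disc lies in $U$ too. The function $g$ is subharmonic on this disc, so $g\ge1$ at some point of $S_s$. At that point $u<5t/8$. On the other hand, $u$ solves $\mathrm{div}(g^2\nabla u)=0$ in the part of $U$ outside $S_s$, which contains $x$, and vanishes on $\partial U$. By the maximum principle, $u\ge t$ at some point of $S_s$.

So there is an open arc on which $5t/8<u<t$ and along which $u$ changes by $3t/8$. On this arc $g=G/u>1/8$. The Cauchy-Schwarz inequality, applied to the second term, gives (\ref{eqCircle}).

{\bf Step 3}. Integrate (\ref{eqCircle}) over $(s_1,s_2)$. By (\ref{eqEnergy}) and (\ref{eqMany}),
\[ 2t\ge\Big(\frac{3t}{64}\Big)^2\,\frac t4, \]
that is, $t\le64\sqrt8/3<61$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propPlane}]
{\bf Step 1}. Define $\Psi(t)=t^{-1+p/4}$ for $0<t\le1$ and $\Psi(t)=t^{-2+p}$ for $t>1$. Fix $x\in U$, and abbreviate $u=u_x$, $\tau=\tau_x$, $G=G_x$. By (\ref{eqEnergy}), $u$ maps the measure $\tau^2|\nabla u|^2\mathrm{d}z$ to Lebesgue measure on $(0,\infty)$. Therefore
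\[ \int_U\tau^2|\nabla u|^2\Psi(u)\dd z=\frac4p+\frac1{1-p}\le\frac5p. \]
Apply the Cauchy-Schwarz inequality to the representation (\ref{eqRep}) of $h(x)$, and multiply by $g(x)^p=\tau(z)^{-p}g(z)^p$. This gives
\begin{equation}\label{eqPoint}
 h(x)^2g(x)^p\le\frac5p\int_U\frac{\tau^{2-p}}{\Psi(u)}\,|\nabla h|^2g^p\dd z.
\end{equation}

{\bf Step 2}. We bound the kernel at a point $z\ne x$, writing $N=N(x-z)$. Recall that $u=G/\tau$. Lemma \ref{lemGreen} says that $\tau G\le61(1+N)$. Where $u\le1$, we thus have
\[ \frac{\tau^{2-p}}{\Psi(u)}=(\tau G)^{1-3p/4}G^{p/2}\le61(1+N)N^{p/2}. \]
Where $u>1$, the kernel equals $G^{2-p}\le N^{2-p}$. In both cases it is at most $61(1+N)^2N^{p/2}$.

Since $N(\xi)\le C\log(2/|\xi|)$ for $|\xi|\le1$ and $N(\xi)\le e^{-|\xi|}$ for $|\xi|\ge1$,
\[ \int_{\R^2}(1+N)^2N^{p/2}\dd\xi\le Cp^{-2}. \]
Integrating (\ref{eqPoint}) in $x$ proves (\ref{eqGoal}), and hence (\ref{eqPlane}).

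{\bf Step 3}. For the lower bound, let $a\ge1$ and $p=1/a$, and suppose that (\ref{eqPlane}) always holds with a factor $C(a)$. Take the slit plane $\Omega=\{re^{i\vartheta}:r>0,\ |\vartheta|<\pi\}$. The functions $g_0=K_0(r)$ and $g_1=K_1(r)\cos\vartheta$ solve $\Delta g=g$. The positive function
\[ \tilde g=\tfrac12\Big(g_1+\sqrt{g_1^2+\varepsilon^2g_0^2}\Big) \]
is convex and homogeneous of degree one in $(g_0,g_1)$, so $\Delta\tilde g\ge\tilde g$. Hence $V=-p\log\tilde g$ satisfies $D_aV\ge p$.

Choose $h=f(r)\chi(\vartheta)$, where $\chi\in C_c^1(-\pi,\pi)$ equals $1$ on $[-\pi/2,\pi/2]$. As $\varepsilon\to0$ the weight tends to $(g_1)_+^p$, and we obtain
\[ p\int_0^\infty f^2K_1^p\,r\dd r\le C(a)\int_0^\infty f'^2K_1^p\,r\dd r,\qquad f\in C_c^1(0,\infty). \]
By truncation this extends to $f=\min\{r^p,1\}$. Since $K_1(r)\le1/r$, the right side is at most $C(a)p$. Since $K_1(r)\ge e^{-2r}$ for $r\ge1$, the left side is at least $1/(4e^2p)$. Thus $C(a)\ge a^2/(4e^2)>a^2/30$.
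\end{proof}

\section{Proof of Theorem \ref{thmMain} and Proposition \ref{propCounter}}\label{secMain}

For $Q_aV$ we use the coordinates of \cite{Gozlan},
\[ y_i=\int_0^{x_i}\sqrt{1+s^2}\dd s,\qquad\mathrm{d}y=J\dd x,\qquad J=\prod_{i=1}^m\sqrt{1+x_i^2}. \]
Then (\ref{eqWP}) is the ordinary Poincar\'e inequality in the variable $y$. Moreover
\begin{equation}\label{eqA}
 \mathrm{A}:=\sum_{i=1}^m\frac{\partial_{x_i}^2}{1+x_i^2}=\Delta_y+\mathbf b\cdot\nabla_y,\qquad\mathrm{A}e^{-aV}=a(Q_aV)e^{-aV},
\end{equation}
where $\mathbf b=\nabla_y\log J$ has components $x_i(1+x_i^2)^{-3/2}$. The drift can be removed by conjugation: for any $g\in C^2$,
\begin{equation}\label{eqConj}
 \Delta_y(J^{1/2}g)=J^{1/2}(\mathrm{A}g+Sg),\qquad S=\sum_{i=1}^m\frac{2-3x_i^2}{4(1+x_i^2)^3},\qquad|S|\le m.
\end{equation}

The positive results come from an estimate outside a ball, for which $e^{-V}$ need not be integrable.

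\begin{lemma}\label{lemExt}
Suppose $a<1$ or $m\le2$. Let $k\in\{0,2\}$, and let $V\in C^2(\R^m)$ satisfy $\liminf|x|^{-k}D_aV>0$. Then there are $c,R>0$ such that
\[ c\int|x|^kh^2e^{-V}\dd x\le\int|\nabla h|^2e^{-V}\dd x,\qquad h\in C_c^1(\{|x|>R\}). \]
\end{lemma}

\begin{proof}
There is $\gamma=\gamma(a)>0$ such that, whenever $D_aV\ge\lambda>0$ on an open cube containing the support of $h$,
\[ \gamma\lambda\int h^2e^{-V}\le\int|\nabla h|^2e^{-V}. \]
For $a<1$ this follows from (\ref{eqW}) and the inequality from \cite{BBCG}
\begin{equation}\label{eqBBCG}
 \int\frac{-\mathrm{L}W}Wh^2e^{-V}=\int\nabla W\cdot\nabla\frac{h^2}W\,e^{-V}\le\int|\nabla h|^2e^{-V}.
\end{equation}
For $a\ge1$ and $m=2$ it is Proposition \ref{propPlane}. For $m=1$, apply that proposition to $V(x_1)$ and $h(x_1)\chi(x_2/n)$ with a fixed bump function $\chi$, and let $n\to\infty$.

We now use the standard IMS localization. Take smooth functions $\chi_j$, supported in cubes of side $l$, with $\sum\chi_j^2=1$ and $\sum|\nabla\chi_j|^2\le C_ml^{-2}$. Then
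\[ \sum_j|\nabla(\chi_jh)|^2\le|\nabla h|^2+C_ml^{-2}h^2. \]
There is $c_1>0$, independent of $l$, such that $\inf D_aV\ge c_1\sup|x|^k$ on every sufficiently distant cube of side $l$. Summing the estimates for $\chi_jh$ gives, for large $R$,
\[ \int(\gamma c_1|x|^k-C_ml^{-2})h^2e^{-V}\le\int|\nabla h|^2e^{-V}. \]
It remains to choose $l$ with $C_ml^{-2}\le\gamma c_1/2$, and then $R\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmMain}]
If $a\ge1$ and $m\ge3$, then Proposition \ref{propCounter} with $\Phi=|x|^2$ refutes all three implications, since each conclusion implies the Poincar\'e inequality. That proposition is proved below. Here we assume $a<1$ or $m\le2$.

{\bf Step 1}. We prove (ii). Apply Lemma \ref{lemExt} to $\chi f$, where $\chi$ vanishes near $\{|x|\le R\}$ and equals $1$ outside a larger ball $B$. This gives
\begin{equation}\label{eqGlobal}
 \int|x|^kf^2\dd\mu\le C\int|\nabla f|^2\dd\mu+C\int_Bf^2\dd\mu
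\end{equation}
for $f\in C_c^1(\R^m)$, and by density for $f\in H^1(\mu)$. Take $k=0$ and subtract from $f$ its $\mu$-mean on $B$. The Poincar\'e inequality on $B$, where $V$ is bounded, controls the last term, and (ii) follows.

{\bf Step 2}. We prove (iii) by the Lax-Milgram argument used in \cite{Liu2}. By (\ref{eqGlobal}) with $k=2$, there is $c>0$ such that
\[ 2c\int|x|^2f^2\dd\mu\le\int(|\nabla f|^2+f^2)\dd\mu,\qquad f\in H^1(\mu). \]
So the form $\int[\nabla w\cdot\nabla f+(1-c|x|^2)wf]\dd\mu$ is bounded and coercive on $H^1(\mu)$. The functional $f\mapsto c\int|x|^2f\dd\mu$ is bounded, because $1\in H^1(\mu)$. We obtain a weak solution $w\in H^1(\mu)$ of
\[ -\mathrm{L}w+(1-c|x|^2)w=c|x|^2. \]
Testing with its negative part shows that $w\ge0$, and $w\in C^2$ by elliptic regularity. Then $W=1+w\ge1$ satisfies $\mathrm{L}W=(1-c|x|^2)W-1$, which gives (\ref{eqLya}).

{\bf Step 3}. Assume the hypothesis of (i). We claim that for some $\beta,c>0$,
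\begin{equation}\label{eqBeta}
 c\int h^2J^\beta\dd\mu\le\int|\nabla_yh|^2J^\beta\dd\mu
\end{equation}
for all $h\in C_c^1$ supported outside a fixed large ball.

Suppose $a<1$. The operator $\tilde{\mathrm{L}}=\sum_i(1+x_i^2)^{-1}(\partial_i^2-\partial_iV\,\partial_i)$ is symmetric for $J^2\mu$, since $J^2/(1+x_i^2)$ does not depend on $x_i$. Its carr\'e du champ is $|\nabla_y\cdot|^2$, and $-\tilde{\mathrm{L}}W/W=(1-a)Q_aV$ for $W=e^{(1-a)V}$. The computation (\ref{eqBBCG}) gives (\ref{eqBeta}) with $\beta=2$.

Suppose $m\le2$. Increase $a$ until $a\liminf Q_aV>m$, and put $\tilde V=V-\frac1{2a}\log J$. By (\ref{eqA}) and (\ref{eqConj}), $aD_a\tilde V=aQ_aV+S$, where $D_a$ is computed in the variable $y$. So Lemma \ref{lemExt} applies to $\tilde V$ with $k=0$. Since $e^{-\tilde V}\mathrm{d}y=J^{1+1/(2a)}\mathrm{d}\mu$, we get (\ref{eqBeta}) with $\beta=1+\frac1{2a}$.

{\bf Step 4}. We remove the factor $J^\beta$. For $K\ge1$ put $\varphi=\prod_i(K^2+x_i^2)^{-\beta/4}$. Then
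\[ |\nabla_y\varphi|\le\frac{\beta\sqrt m}{4K}\varphi,\qquad K^{-m\beta}\le\varphi^2J^\beta\le1. \]
Choose $K$ with $|\nabla_y\varphi|^2\le c\varphi^2/4$, and apply (\ref{eqBeta}) to $h\varphi$. After absorbing the term containing $\nabla_y\varphi$, we find
\[ \frac c2K^{-m\beta}\int h^2\dd\mu\le\frac c2\int h^2\varphi^2J^\beta\dd\mu\le2\int|\nabla_yh|^2\dd\mu. \]
The argument of Step 1, carried out in the variable $y$, now yields (\ref{eqWP}).
\end{proof}

We turn to the counterexamples. The density will contain infinitely many traps. Each one is a ball carrying a Green function, whose pole is fed through a thin tube. When $m\ge3$, both the pole and the tube can be cut out at arbitrarily small cost in energy.

\begin{lemma}\label{lemTrap}
Let $m\ge3$, let $\Phi\ge0$ be continuous, and let $\varepsilon_n>0$ and $z_n=10(n,n^2,0,\dots,0)$ for $n\ge1$. There are a positive integrable $\rho\in C^\infty(\R^m)$ and nonzero $h_n\in C_c^\infty(B(z_n,2))$ such that
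\[ \Delta\rho\ge\Phi\rho\ \text{ on }\{|x|\ge2\},\qquad\int|\nabla h_n|^2\rho\le\varepsilon_n\int h_n^2\rho. \]
\end{lemma}

\begin{proof}
Let $\theta(s)=e^{-1/s}$ for $s>0$ and $\theta(s)=0$ otherwise. Then $\theta'\ge0$ and $\theta''\ge-2\theta$. In any dimension, $\psi=\theta(r^2-|\cdot|^2)$ satisfies $\Delta\psi\ge-C_r\psi$, because $\Delta\psi/\psi\to+\infty$ at the boundary of its support.

{\bf Step 1}. Fix $n$. Let $E_n$ be the closed $\frac32$-neighbourhood of the segment $[0,z_n]$, and let $\Lambda=\max_{E_n}\Phi$. Use orthonormal coordinates $\xi=(t,\xi')\in\R\times\R^{m-1}$ centred at $z_n$, in which this segment lies on the half-line $H=\{t\ge0,\ \xi'=0\}$. Let $\Gamma$ be the Dirichlet Green function of $-\Delta+\Lambda$ on $\{|\xi|<1\}$ with pole $\xi=0$, extended by zero. Then $0\le\Gamma\le c_m|\xi|^{2-m}$, and $(\Delta-\Lambda)\Gamma\ge-\delta_0$ in the sense of distributions.

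There is $h_n\in C_c^\infty(\{|\xi|<2\}\setminus H)$ with
\begin{equation}\label{eqCut}
 c_m\int_{|\xi|<3/2}|\nabla h_n|^2|\xi|^{2-m}<\frac{\varepsilon_n}2\int h_n^2\Gamma.
\end{equation}
To see this, take $\alpha(|\xi|)\beta(|\xi'|)$ times a fixed cutoff equal to $1$ for $|\xi|\le3/2$. Here $\alpha$ and $\beta$ are smooth logarithmic cutoffs. They take values in $[0,1]$, vanish near $0$, equal $1$ on $[\frac14,\infty)$, and have $\int\alpha'^2r\dd r$ and $\int\beta'^2r\dd r$ as small as we wish. The right side of (\ref{eqCut}) stays bounded away from zero. The left side is at most
\[ C\int_0^{1/4}\alpha'^2r\dd r+C_\alpha\int_0^{1/4}\beta'^2r^{m-2}\dd r. \]
Since $m\ge3$, it can be made small by choosing first $\alpha$ and then $\beta$.

{\bf Step 2}. For $0<\eta<\frac12$, let $\zeta$ be a radial mollifier supported in $\{|\xi|\le\eta/2\}$, and put $\Gamma_\eta=\Gamma*\zeta$. Then $(\Delta-\Lambda)\Gamma_\eta\ge-\zeta$. Also $\Gamma_\eta\le c_m|\xi|^{2-m}$, since the latter function is superharmonic. Define
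\[ T=\theta(\eta^2-|\xi'|^2)\,\theta(t+\eta)\,e^{kt}. \]
Fix $\eta$ so small that $T$ and $h_n$ have disjoint supports and (\ref{eqCut}) holds with $\Gamma_\eta$ in place of $\Gamma$. For large $k$ we have $\Delta T\ge(k^2-2-C_\eta)T\ge(\Lambda+1)T$. As $T>0$ on the support of $\zeta$, there is $M$ with $MT\ge\zeta$. Hence $(\Delta-\Lambda)(\Gamma_\eta+MT)\ge0$ on $\R^m$.

Now cut $T$ off smoothly between $t=|z_n|-1$ and $t=|z_n|$. This disturbs the last inequality only inside $\{|x|<2\}$. We obtain a smooth $\rho_n\ge0$, supported in $E_n$, with
\[ \Delta\rho_n\ge\Phi\rho_n\ \text{ on }\{|x|\ge2\},\qquad\int|\nabla h_n|^2\rho_n<\frac{\varepsilon_n}2\int h_n^2\rho_n. \]
After multiplication by a constant, $\|\rho_n\|_{C^n}+\|\rho_n\|_{L^1}\le2^{-n}$.

{\bf Step 3}. For $j\ne n$, the distance from $z_n$ to the line $\R z_j$ is $10n|j-n|/\sqrt{1+j^2}>4$. So $\rho_j$ vanishes on $B(z_n,2)$.

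To make the density positive, put $\sigma_j=d_j\theta(j^2-|x|^2)e^{-k_j|x|^2}$ for $j\ge1$. Both factors are radially nonincreasing, so
\[ \Delta\sigma_j\ge(4k_j^2|x|^2-2mk_j-C_j)\sigma_j. \]
For large $k_j$ this is at least $\Phi\sigma_j$ on $\{|x|\ge2\}$. Choose $d_j>0$ so small that $\|\sigma_j\|_{C^j}+\|\sigma_j\|_{L^1}\le2^{-j}$ and
\[ \int|\nabla h_n|^2\sigma_j\le2^{-j-1}\varepsilon_n\int h_n^2\rho_n\qquad\text{for all }n. \]
This is possible because the left side vanishes for all but finitely many $n$. Then $\rho=\sum_n\rho_n+\sum_j\sigma_j$ has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propCounter}]
Apply Lemma \ref{lemTrap} with $\varepsilon_n=1/n$, and let $e^{-V}$ be $\rho$ normalized. Then $D_1V=\Delta\rho/\rho\ge\Phi$ for $|x|\ge2$, and
\begin{equation}\label{eqBad}
 \int|\nabla h_n|^2\dd\mu\le\frac1n\int h_n^2\dd\mu.
\end{equation}
But $\mathrm{Var}_\mu(h_n)\ge(1-\mu(\mathrm{supp}\,h_n))\int h_n^2\dd\mu$, and $\mu(\mathrm{supp}\,h_n)\to0$. So the Poincar\'e inequality fails.

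For $Q_1V$, apply the lemma in the variable $y$, with $\Phi(x(y))+m$ in place of $\Phi$ and with $\varepsilon_n=(n\sup_{B(z_n,2)}J^2)^{-1}$. Let $e^{-V}$ be proportional to $\rho J^{-1/2}$. Then $\mu$ is proportional to $\rho J^{-3/2}\mathrm{d}y$, which is finite. By (\ref{eqA}) and (\ref{eqConj}), $Q_1V=\Delta_y\rho/\rho-S\ge\Phi$ for $|y|\ge2$. Since $J\ge1$ and $|\nabla_xh|\le J|\nabla_yh|$, our choice of $\varepsilon_n$ gives (\ref{eqBad}) again, with the gradient taken in $x$.
\end{proof}

\section{Proof of Proposition \ref{propGauss}}\label{secGauss}

The moment argument of \cite{Liu} starts from a Poincar\'e type inequality, which by Proposition \ref{propCounter} may fail for $a\ge1$. We compare $g=e^{-aV}$ with radial barriers instead.

We need the local maximum principle \cite[Theorem 9.20]{GT} in the following form. If $g\ge0$ is $C^2$ and $\Delta g+\mathbf b\cdot\nabla g\ge0$ near the closed ball $\overline{B}(y,2)$, then for every $p>0$
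\begin{equation}\label{eqLocal}
 g(y)^p\le C\int_{B(y,2)}g^p,
\end{equation}
where $C$ depends only on $m$, $p$ and $\sup|\mathbf b|$.

\begin{proof}
{\bf Step 1}. We work in the variable $y$ and write $r=|y|$. From the definition,
\[ \max\{|x_i|,x_i^2/2\}\le|y_i|\le|x_i|\sqrt{1+x_i^2}. \]
Consequently $J\le(1+r)^m$, $0\le\mathbf b\cdot y\le m$, and $r\ge|x|^2/(2\sqrt m)$.

Fix $0<s<\sqrt{a\kappa}$. By (\ref{eqA}), $\mathrm{A}g\ge s^2g$ for large $r$. Since $g^{1/a}\mathrm{d}y=J\dd\mu$, inequality (\ref{eqLocal}) with $p=1/a$ gives $g(y)^{1/a}\le C(3+r)^m$ for large $r$. Thus $g$ grows at most polynomially.

{\bf Step 2}. For a radial function,
\begin{equation}\label{eqRadial}
 \mathrm{A}\phi(r)=\phi''(r)+\frac{m-1+\mathbf b\cdot y}r\,\phi'(r).
\end{equation}
So for large $R$, both $e^{-sr}$ and $e^{sr/2}$ satisfy $\mathrm{A}\phi\le s^2\phi$ on $\{r\ge R\}$, while $\mathrm{A}g\ge s^2g$ there. Choose $M$ with $g\le Me^{-sr}$ on $\{r=R\}$. For $\varepsilon>0$, the function
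\[ v=g-Me^{-sr}-\varepsilon e^{sr/2} \]
satisfies $\mathrm{A}v\ge s^2v$ on $\{r\ge R\}$, so it has no positive interior maximum. It is negative on $\{r=R\}$ and tends to $-\infty$ by Step 1. Hence $v\le0$.

Letting $\varepsilon\to0$, we get for $r\ge R$
\[ aV\ge sr-\log M\ge\frac s{2\sqrt m}|x|^2-\log M. \]
As $s\uparrow\sqrt{a\kappa}$, this gives $\liminf|x|^{-2}V\ge\delta_*$.

{\bf Step 3}. For sharpness, take a smooth normalized $V$ equal to $\sqrt{\kappa/a}\,r-\sqrt r+\mathrm{const}$ for $r\ge1$. By (\ref{eqRadial}), $Q_aV=a|\nabla_yV|^2-\mathrm{A}V\to\kappa$.

Consider the points $x=t(1,\dots,1)+\xi$ with $t\ge2$, $\sum_i\xi_i=0$ and $|\xi|\le1$. On this set $|x|^2=mt^2+O(1)$ and $\sum_ix_i^4=mt^4+O(t^2)$, so that
\[ r=\frac12\Big(\sum_{i=1}^mx_i^4\Big)^{1/2}+O(\log|x|)=\frac{|x|^2}{2\sqrt m}+O(\log|x|). \]
Therefore $\delta_*|x|^2-V=\sqrt r+O(\log|x|)\to+\infty$ along a set of infinite volume, and $\mu e^{\delta_*|x|^2}=\infty$.
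\end{proof}

\end{document}
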